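\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\dd{{\rm d}}
\def\E{\mathbb E}
\def\A{\mathcal A}
\def\B{\mathcal B}

\title[Real options via the running minimum]{Entropy-Regularized Real Options via the Running Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dianetti, Ferrari and Xu solved an entropy-regularized real option problem in closed form and showed that a policy iteration scheme converges to its optimal boundary. We give short, self-contained proofs of both results. Replacing the profit by a function of the running minimum of the state can only raise the payoff of a control, and it does not change the payoff of a reflection policy. The control problem thereby becomes the maximization of a concave function of one variable. The resulting formula turns the policy iteration into a monotone scalar recursion, which is Newton's method in a suitable coordinate. No Hamilton--Jacobi--Bellman equation or verification theorem is needed. We also show that an endpoint regularity claim in the original convergence theorem requires the exclusion of one degenerate case.
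\end{abstract}
\maketitle

\section{Introduction}

A firm that may leave a market at any time faces an optimal stopping problem, whose solution is typically a threshold rule. Such a rule reveals little about the alternatives to it, which is a drawback when the model must be learned. Dianetti, Ferrari and Xu \cite{DFX0,DFX} therefore let the firm randomize its exit time and reward it with an entropy term. This leads to a singular control problem with finite fuel.

For a geometric Brownian motion, \cite{DFX} contains two main results. Theorem 3.1 there gives the value function and an optimal control explicitly. Its proof builds a candidate by smooth fit, shows that the pieces of the candidate join in a $C^2$ way, checks a variational inequality in each region, and appeals to an It\^o--Meyer verification argument. Theorem 4.7 there states that a policy iteration converges to this solution. Its proof uses a second verification theorem to evaluate policies, followed by a simultaneous induction on five properties of the iterates.

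We prove both results more directly. First, we bound the payoff of every control by a functional of the running minimum, with equality for every reflection policy. Maximizing under the integral sign solves the control problem, and the same identity evaluates all the policies met by the algorithm. The probabilistic input is the strong Markov property and the Laplace transform of a hitting time. Second, we follow the inverse of the boundary instead of the boundary itself. The iteration then acts on each fuel level separately, through an increasing bounded sequence of numbers.

The hypotheses are no stronger than in \cite{DFX}, and no result of that paper is used. We obtain all the assertions of the two theorems except one, which is false as stated: the derivative of an iterate can be discontinuous at the right end of its interval of increase. This can occur in only one degenerate case, and it does not affect convergence. Remark \ref{rem:example} gives an example.

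\medskip
\noindent{\bf Related literature.}
The model, the formulas and the algorithm are due to \cite{DFX}; the algorithm has its origin in \cite{KM}. The ideas behind our first argument are also known. Representations by running extrema, such as \eqref{eq:index} below, were developed by Bank and El Karoui \cite{BEK} and Bank and F\"ollmer \cite{BF}, and were made explicit for diffusions and L\'evy processes in \cite{BB,Sexton}. They are applied to singular control, together with first-order optimality conditions, in \cite{Bank,RS,Ferrari,Sexton}. Our upper bound is a version of Weber's prevailing charge argument for the Gittins index \cite{Weber}. Slicing a control into its level passage times goes back at least to \cite{BK}; see also \cite{GT} and, for the unregularized problem, \cite[Proposition 2.2]{DFX}.

Our contribution is to combine these ideas into a direct argument for the present problem, and to reduce the boundary update to a scalar recursion. The argument needs no general representation theorem, no first-order conditions and no solution of an auxiliary stopping problem. For regular controls, the link between policy iteration and Newton's method on the value function is classical \cite{PB}; see \cite{GGKTZ} for recent results. Here Newton's method acts on a single real number.

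Section \ref{sec:problem} sets up the problem. Sections \ref{sec:solution} and \ref{sec:PI} state the explicit solution and the convergence theorem. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes.

\section{The entropy-regularized real option problem}\label{sec:problem}

Fix $\mu\in\mathbb R$ and $\sigma,\rho,\kappa,\lambda>0$. Let $W$ be a Brownian motion with augmented filtration $\mathbb F^W$, and let
\[
\dd X_t=\mu X_t\,\dd t+\sigma X_t\,\dd W_t,\qquad X_0=x>0,\qquad m_t:=\min_{s\le t}X_s .
\]
We write $X^x$ when the starting point matters. For $y\in[0,1]$, let $\A(y)$ be the set of $\mathbb F^W$-adapted, nondecreasing, c\`adl\`ag processes $\xi$ with values in $[0,y]$ and $\xi_{0-}=0$. With $Y_t:=y-\xi_t$ and $0\log0:=0$, the payoff and the value are
\[
J(x,y;\xi):=\E\int_0^\infty e^{-\rho t}\Big(\big(\pi(X_t)-\rho\kappa\big)Y_t-\lambda Y_t\log Y_t\Big)\dd t,
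\qquad V^\lambda(x,y):=\sup_{\xi\in\A(y)}J(x,y;\xi).
\]
The following assumption is in force throughout. It is implied by \cite[Assumption 2.1]{DFX}, and it covers $\pi(x)=x^\theta$ for $\theta\in(0,1)$.

\begin{assumption}\label{ass}
We have $\rho>\mu$. The profit $\pi\in C([0,\infty))\cap C^2((0,\infty))$ is nondecreasing and concave, $\pi(0)=0$, and $x\pi'(x)$ is strictly increasing.
\end{assumption}

Let $\alpha_-<0$ and $\alpha_+>1$ be the roots of $\frac12\sigma^2\alpha(\alpha-1)+\mu\alpha=\rho$, and put $\beta:=-\alpha_-$. Define
\begin{gather*}
H(x):=\E\int_0^\infty e^{-\rho t}\pi(X^x_t)\,\dd t,\qquad
\Phi(x):=H(x)+\frac{xH'(x)}\beta,\qquad
q(x):=\frac{x^{\beta+1}H'(x)}\beta,\\
c(y):=\kappa+\frac\lambda\rho(1+\log y),\qquad
a(x,y):=x^\beta\big(c(y)-H(x)\big).
\end{gather*}
The function $c$ is strictly increasing and vanishes at $y^\lambda:=e^{-1-\kappa\rho/\lambda}\in(0,1)$.

\begin{lemma}\label{lem}
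The functions $H,\Phi,q$ extend continuously by $0$ at $x=0$. Both $\Phi$ and $q$ are increasing bijections of $[0,\infty)$. On $(0,\infty)$ they are $C^1$, with $\Phi'>0$ and
\begin{equation}\label{eq:id}
\partial_xa(x,y)=\beta x^{\beta-1}\big(c(y)-\Phi(x)\big),\quad
a(x,y)-q(x)=x^\beta\big(c(y)-\Phi(x)\big),\quad
q'(x)=x^\beta\Phi'(x).
\end{equation}
If $\pi\in C^2([0,\infty))$, then $\Phi\in C^1([0,\infty))$ and $\Phi'(0)>0$.
\end{lemma}

\subsection{Reflection policies}
The optimal boundary will be
\[
g_\lambda(x):=1\wedge c^{-1}(\Phi(x))=1\wedge\exp\Big(\frac\rho\lambda\Big(H(x)-\frac{xH'(x)}{\alpha_-}-\kappa-\frac\lambda\rho\Big)\Big).
\]
Let $\B$ be the set of continuous functions $g\ge g_\lambda$ on $[0,\infty)$ that increase strictly from $g(0)=y^\lambda$ to $1$ on some interval $[0,\hat x_g]$, and equal $1$ afterwards. By Lemma \ref{lem}, $g_\lambda\in\B$. For $g\in\B$, let $b_g:[y^\lambda,1]\to[0,\hat x_g]$ be the inverse of $g$, extended by $0$ on $[0,y^\lambda]$. Thus $y\le g(x)$ if and only if $x\ge b_g(y)$. We write $b_\lambda:=b_{g_\lambda}$, so that $\Phi(b_\lambda(y))=c(y)$ for $y\geq y^\lambda$. The condition $g\ge g_\lambda$ means $b_g\le b_\lambda$.

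The reflection policy at $g$ and its value are
\[
\xi^g_t:=\sup_{s\le t}\big(y-g(X_s)\big)^+=y-\big(y\wedge g(m_t)\big),\qquad V_g(x,y):=J(x,y;\xi^g).
\]

\section{The analytical solution}\label{sec:solution}

The first theorem is \cite[Theorem 3.1]{DFX}, with uniqueness added.

\begin{theorem}[Explicit solution]\label{thm:solution}
For $y\in[y^\lambda,1]$, set
\begin{gather*}
A_2(y):=\int_{y^\lambda}^y\frac{\kappa+\frac\lambda\rho\log z+\frac\lambda\rho-H(b_\lambda(z))}{b_\lambda(z)^{\alpha_-}}\,\dd z,\\
F(x,y):=A_2(y)x^{\alpha_-}+H(x)y-\kappa y-\frac\lambda\rho y\log y .
\end{gather*}
Then, for every $(x,y)\in(0,\infty)\times[0,1]$, the policy $\xi^{g_\lambda}$ is the unique optimal control, and
\[
V^\lambda(x,y)=
\begin{cases}
H(x)y-\kappa y-\frac\lambda\rho y\log y,& y<y^\lambda,\\
F(x,y),& y^\lambda\le y\le g_\lambda(x),\\
F(x,g_\lambda(x)),& y>g_\lambda(x).
\end{cases}
\]
\end{theorem}

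The theorem follows by maximizing the integrand in the next proposition. Put
\[
G(r,y):=\Phi(r)y-\kappa y-\frac\lambda\rho y\log y=\int_0^y\big(\Phi(r)-c(z)\big)\dd z,
\]
and let $\nu_x(\dd r):=\beta x^{-\beta}r^{\beta-1}\dd r$, a probability measure on $(0,x]$.

\begin{proposition}[Reduction to the running minimum]\label{prop}
For every $\xi\in\A(y)$,
\begin{equation}\label{eq:bound}
J(x,y;\xi)\le\E\int_0^\infty\rho e^{-\rho t}\,G(m_t,Y_t)\,\dd t .
\end{equation}
Equality holds if $\xi=\xi^g$ with $g\in\B$, and
\begin{equation}\label{eq:value}
V_g(x,y)=\int_0^xG\big(r,y\wedge g(r)\big)\,\nu_x(\dd r)
=\int_0^{y\wedge g(x)}\Big(x^{-\beta}a(b_g(z),z)+H(x)-c(z)\Big)\dd z .
\end{equation}
\end{proposition}

\section{The policy iteration algorithm}\label{sec:PI}

The algorithm of \cite{DFX} keeps $g(0)$ fixed and, for $x>0$, replaces $g(x)$ by
\begin{equation}\label{eq:update}
\widetilde g(x):=
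\begin{cases}
\max\{y<g(x):\partial_{xy}V_g(x,y)=0\},&\text{if }\partial^-_{xy}V_g(x,g(x))<0,\\
g(x),&\text{otherwise.}
\end{cases}
\end{equation}
Here $\partial^-_{xy}$ is the left $y$-derivative of $\partial_x$. The iterates are $g_{k+1}:=\widetilde{g_k}$.

Assumptions 4.1 and 4.4 of \cite{DFX} on the initial policy amount to $g_0\in\B\cap C^1([0,\hat x_{g_0}])$. Indeed, condition (c) of Assumption 4.4 reads $c\circ g_0\ge\Phi$ on $[0,\hat x_{g_0}]$, that is, $g_0\ge g_\lambda$. The next theorem corresponds to \cite[Theorem 4.7]{DFX}.

\begin{theorem}[Policy improvement and convergence]\label{thm:PI}
Let $g_0\in\B$.
\begin{enumerate}
\item[(i)] Each $g_k$ is well defined and belongs to $\B$; in particular, it is strictly increasing on $[0,\hat x_{g_k}]$. Moreover, $g_k\downarrow g_\lambda$ and $V_{g_k}\uparrow V^\lambda$, both uniformly.
\item[(ii)] Suppose, as in \cite{DFX}, that $\pi\in C^2([0,\infty))$ and $g_0\in C^1([0,\hat x_{g_0}])$. Then $g_k\in C^1([0,\hat x_{g_k}))$ for all $k$. Furthermore, $g_k\in C^1([0,\hat x_{g_k}])$ for all $k$, except possibly when
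\begin{equation}\label{eq:deg}
\hat x_{g_0}=\hat x_{g_\lambda}\quad\text{and}\quad g_0'(\hat x_{g_0})=0 .
\end{equation}
\end{enumerate}
\end{theorem}

Case \eqref{eq:deg} is not excluded in \cite{DFX}, but it has to be; see Remark \ref{rem:example}. Part (i) needs no smoothness of $g_0$. This matters for $\pi(x)=x^\theta$, where $g_\lambda'(0+)=\infty$ and no member of $\B$ is differentiable at the origin.

\begin{remark}[Policy evaluation]
Algorithm 1 of \cite{DFX} computes $V_g$ as the solution of
\[
(\mathcal L-\rho)u+(\pi(x)-\rho\kappa)y-\lambda y\log y=0\ \text{ for }y\le g(x),\qquad u_y=0\ \text{ for }y>g(x),
\]
where $\mathcal L:=\mu x\partial_x+\frac12\sigma^2x^2\partial_{xx}$. The two descriptions agree. By \eqref{eq:value} and the resolvent equation $(\mathcal L-\rho)H=-\pi$, the function $V_g$ is a $C^1$ solution on $(0,\infty)\times(0,1]$, with $V_g/(1+x)$ bounded. Let $u$ be another solution with these properties. Since $\alpha_+>1$, we have $u-V_g=B(y)x^{-\beta}$ for $y\le g(x)$. Boundedness near $x=0$ gives $B=0$ on $(0,y^\lambda]$. The vanishing of $\partial_y(u-V_g)$ at $(b_g(y),y)$ gives $B'=0$ on $(y^\lambda,1)$. Hence $u=V_g$.
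\end{remark}

\section{Detailed proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem}}
Let $D:=x\frac{\dd}{\dd x}$. By Assumption \ref{ass}, for some constant $K$,
\[
0\le D^2\pi\le D\pi\le\pi\le K(1+x),\qquad D\pi>0\qquad\text{on }(0,\infty).
\]
Since $X^x=xX^1$ and $\E\int_0^\infty e^{-\rho t}X^1_t\,\dd t<\infty$, dominated convergence gives $H(0+)=0$ and allows us to apply $D$ twice under the integral defining $H$. So $H$ is $C^2$ on $(0,\infty)$, with $0\le D^2H\le DH\le H$ and $DH>0$. Consequently $\Phi=H+DH/\beta$ and $q=x^\beta DH/\beta$ vanish at $0+$, and $D\Phi\ge DH>0$. Both are unbounded because $DH$ is positive and nondecreasing. The identities \eqref{eq:id} follow directly from the definitions.

If $\pi\in C^2([0,\infty))$, then $\phi:=\pi+D\pi/\beta$ has a continuous derivative on $[0,\infty)$, with $0\le\phi'\le\phi'(0)$ and $\phi'(0)>0$. Hence $\Phi'(x)=\E\int_0^\infty e^{-\rho t}X^1_t\phi'(xX^1_t)\,\dd t$ tends to $\phi'(0)/(\rho-\mu)>0$ as $x\downarrow0$. \qed

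\subsection{Proof of Proposition \ref{prop}}

\emph{Step 1: The law of the minimum.}
For $0<r\le x$, let $T_r$ be the hitting time of $r$. The martingale $e^{-\rho t}X_t^{-\beta}$ is bounded up to $T_r$, so optional stopping gives
\[
\E\int_0^\infty\rho e^{-\rho t}\mathbf 1_{\{m_t\le r\}}\dd t=\E\, e^{-\rho T_r}=(r/x)^\beta .
\]
Thus $m_t$ has law $\nu_x$ under $\mathbb P\otimes\rho e^{-\rho t}\dd t$. Since $(r^\beta H(r))'=\beta r^{\beta-1}\Phi(r)$, we have $\int\Phi\,\dd\nu_x=H(x)$. In other words, for every starting point,
\begin{equation}\label{eq:index}
\E\int_0^\infty e^{-\rho t}\pi(X_t)\,\dd t=\E\int_0^\infty\rho e^{-\rho t}\Phi(m_t)\,\dd t .
\end{equation}

\emph{Step 2: The inequality.}
For $z\in(0,y]$, let $\tau_z:=\inf\{t\ge0:\xi_t\ge z\}$. Right-continuity gives $\{\tau_z\le t\}=\{\xi_t\ge z\}$. Hence $\tau_z$ is a stopping time, and $\xi_t=\int_0^y\mathbf 1_{\{\tau_z\le t\}}\dd z$. The right side of \eqref{eq:bound} minus the left side equals
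\begin{align*}
\E\int_0^\infty e^{-\rho t}\big(\rho\Phi(m_t)-\pi(X_t)\big)(y-\xi_t)\,\dd t
&=\int_0^y\E\int_{\tau_z}^\infty e^{-\rho t}\big(\pi(X_t)-\rho\Phi(m_t)\big)\dd t\,\dd z\\
&=\int_0^y\E\int_{\tau_z}^\infty\rho e^{-\rho t}\Big(\Phi\big(\min_{\tau_z\le s\le t}X_s\big)-\Phi(m_t)\Big)\dd t\,\dd z .
\end{align*}
The first equality uses \eqref{eq:index} to remove the term with $y$, and then Fubini's theorem; both sides of \eqref{eq:index} are finite and have nonnegative integrands. The second uses the strong Markov property and \eqref{eq:index} on $\{\tau_z<\infty\}$. The last integrand is nonnegative because $\Phi$ is increasing. This proves \eqref{eq:bound}.

If $\xi=\xi^g$, then $\xi_t$ is a function of $m_t$, so it can first reach a level only at a time when $X$ equals its running minimum. Thus $X_{\tau_z}=m_{\tau_z}$ on $\{\tau_z<\infty\}$, and the last integrand vanishes.

\smallskip
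\emph{Step 3: The value of a reflection policy.}
Steps 1 and 2 give the first equality in \eqref{eq:value}. By Fubini's theorem and the first identity in \eqref{eq:id},
\[
V_g(x,y)=\int_0^{y\wedge g(x)}\!\!\int_{b_g(z)}^x\big(\Phi(r)-c(z)\big)\nu_x(\dd r)\,\dd z
=\int_0^{y\wedge g(x)}x^{-\beta}\big(a(b_g(z),z)-a(x,z)\big)\dd z .
\]
This is the second equality. \qed

\subsection{Proof of Theorem \ref{thm:solution}}
The derivative $\partial_zG(r,z)=\Phi(r)-c(z)$ is strictly decreasing in $z$ and vanishes at $z=c^{-1}(\Phi(r))$. So $y\wedge g_\lambda(r)$ is the unique maximizer of $G(r,\cdot)$ on $[0,y]$. By Proposition \ref{prop}, every $\xi\in\A(y)$ satisfies
\[
J(x,y;\xi)\le\E\int_0^\infty\rho e^{-\rho t}\,G\big(m_t,y\wedge g_\lambda(m_t)\big)\dd t=J(x,y;\xi^{g_\lambda}).
\]
Equality forces $Y_t=y\wedge g_\lambda(m_t)$ almost everywhere, and then $\xi=\xi^{g_\lambda}$ by right-continuity. Finally, $a(b_\lambda(z),z)$ is zero for $z\le y^\lambda$ and is the integrand of $A_2$ for $z>y^\lambda$. The stated formula is therefore \eqref{eq:value} with $g=g_\lambda$. \qed

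\subsection{Proof of Theorem \ref{thm:PI}}

\emph{Step 1: A scalar map.}
Let $g\in\B$ and $b:=b_g$. For $y\in[y^\lambda,1]$, the identities \eqref{eq:id} show that $a(\cdot,y)$ is strictly increasing on $[0,b_\lambda(y)]$, is at least $q$ there, and equals $q$ at $b_\lambda(y)$. Hence
\begin{equation}\label{eq:T}
\widetilde b(y):=q^{-1}\big(a(b(y),y)\big)\qquad\text{satisfies}\qquad b(y)\le\widetilde b(y)\le b_\lambda(y),
\end{equation}
and the last inequality is strict if $b(y)<b_\lambda(y)$. For $y<y^\lambda$ the same formula gives $\widetilde b(y)=0$. The function $\widetilde b$ is continuous. It is strictly increasing on $[y^\lambda,1]$, since for $y<y'$ in this interval
\[
a(b(y),y)\le a(b(y),y')<a(b(y'),y').
\]
So $\widetilde b=b_h$ for some $h\in\B$ with $h\le g$.

\smallskip
\emph{Step 2: The update \eqref{eq:update} produces $h$.}
Let $x>0$ and $0<y\le g(x)$. The first expression in \eqref{eq:value} shows that $V_g(\cdot,y)$ is $C^1$. We may therefore compute its derivative at $x$ from the right, where the upper limit in the second expression is constantly $y$. Differentiating next in $y$, from the left if $y=g(x)$, we get
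\[
\partial_{xy}V_g(x,y)=H'(x)-\beta x^{-\beta-1}a(b(y),y)=\beta x^{-\beta-1}\big(q(x)-q(\widetilde b(y))\big).
\]
This has the sign of $x-\widetilde b(y)$. If $h(x)=g(x)$, it is nonnegative at $y=g(x)$, and the update keeps $g(x)$. If $h(x)<g(x)$, it is negative at $y=g(x)$ and its only zero is $y=h(x)$. In both cases $\widetilde g(x)=h(x)$.

\smallskip
\emph{Step 3: Convergence.}
By Steps 1 and 2, all $g_k$ lie in $\B$, and $b_k:=b_{g_k}$ satisfies $b_k\le b_{k+1}\le b_\lambda$. By \eqref{eq:T} and \eqref{eq:id},
\begin{equation}\label{eq:newton}
q(b_{k+1}(y))-q(b_k(y))=b_k(y)^\beta\big(c(y)-\Phi(b_k(y))\big).
\end{equation}
For $y>y^\lambda$, the sequence $b_k(y)$ increases to a finite limit $\ell\ge b_0(y)>0$. Then \eqref{eq:newton} gives $\Phi(\ell)=c(y)$, so $\ell=b_\lambda(y)$. Since $g_k-g_\lambda$ is nonincreasing beyond $\hat x_{g_k}$,
\[
\|g_k-g_\lambda\|_\infty=\max_{y^\lambda\le y\le1}\big(y-g_\lambda(b_k(y))\big),
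\]
and this tends to $0$ by Dini's theorem.

If $y\le g_\lambda(r)$, then $y\wedge g_k(r)=y$ for all $k$. Otherwise $y\wedge g_k(r)$ decreases to $g_\lambda(r)$ within $[g_\lambda(r),1]$, where $-c(1)\le\partial_zG(r,z)\le0$. By \eqref{eq:value} and Theorem \ref{thm:solution}, $V_{g_k}$ is therefore nondecreasing in $k$, and
\[
0\le V^\lambda-V_{g_k}\le c(1)\,\|g_k-g_\lambda\|_\infty .
\]
This proves (i).

\smallskip
\emph{Step 4: Smoothness.}
It suffices to treat one update. Let $g\in\B\cap C^1([0,\hat x_g))$, and put $f:=c\circ g$, $\widetilde f:=c\circ\widetilde g$ and $P(s):=a(s,g(s))$. Taking $y=g(s)$ in \eqref{eq:T} shows that $\widetilde f(x)=f(s)$, where $x\in[0,\hat x_{\widetilde g}]$ and $s\in[0,\hat x_g]$ correspond through $q(x)=P(s)$. By \eqref{eq:id},
\[
P'(s)=s^\beta\Delta(s),\qquad\Delta(s):=f'(s)+\beta\,\frac{f(s)-\Phi(s)}s .
\]
Both terms of $\Delta$ are nonnegative. If the second vanishes at some $s\in(0,\hat x_g)$, then $f-\Phi$ has a minimum there, so $f'(s)=\Phi'(s)>0$. Thus $\Delta>0$ on $(0,\hat x_g)$. By the inverse function theorem, $\widetilde f$ is $C^1$ on $(0,\hat x_{\widetilde g})$, with
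\begin{equation}\label{eq:der}
\widetilde f'(x)=\frac{f'(s)}{\Delta(s)}\Big(\frac xs\Big)^\beta\Phi'(x).
\end{equation}

At the origin, $f(0)=\Phi(0)=0$ and $f\ge\Phi$ give $f'(0)\ge\Phi'(0)>0$. So $\Delta$ has a finite limit $\Delta_0>0$. Integrating $P'=s^\beta\Delta$ and $q'=x^\beta\Phi'$ yields $(x/s)^{\beta+1}\to\Delta_0/\Phi'(0)$. Hence \eqref{eq:der} has a finite limit, and $\widetilde g$ is $C^1$ up to $0$.

Finally, suppose that $g$ is $C^1$ up to $\hat x_g$, and that $\hat x_g<\hat x_{g_\lambda}$ or $g'(\hat x_g)>0$. Either condition gives $\Delta(\hat x_g)>0$, so \eqref{eq:der} extends continuously to the right endpoint. The first condition passes to $\widetilde g$ by the strict inequality in Step 1 with $y=1$, and the second by \eqref{eq:der}. Induction proves (ii). \qed

\begin{remark}[Newton's method]
The function $\Psi:=\Phi\circ q^{-1}$ is increasing and concave, since $\Psi'(q(x))=x^{-\beta}$. In terms of $Q_k:=q(b_k(y))$, the recursion \eqref{eq:newton} reads $Q_{k+1}=Q_k+(c(y)-\Psi(Q_k))/\Psi'(Q_k)$. This is Newton's method for $\Psi(Q)=c(y)$, started to the left of the root.
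\end{remark}

\begin{remark}[The degenerate case]\label{rem:example}
Take $\pi(x)=\log(1+x)$, which satisfies all the hypotheses of \cite{DFX}. Let $w(t):=t^2e^{\sin\log t}$ on $(0,1]$ and $w(0):=0$. Then $w\in C^1([0,1])$, $w(1)=1$, $w(t)\le t$, and
\[
w'(t)=te^{\sin\log t}(2+\cos\log t)>0\qquad\text{for }t>0 .
\]
For $s\in[0,\hat x_{g_\lambda}]$, put $t:=1-\Phi(s)/c(1)$ and define $g_0$ by $f(s)=c(g_0(s)):=c(1)(1-w(t))$. Then $f-\Phi=c(1)(t-w(t))\ge0$ and $f'=w'(t)\Phi'$. So $g_0\in\B\cap C^1([0,\hat x_{g_0}])$, and \eqref{eq:deg} holds. We have
\[
\frac{\Delta(s)}{f'(s)}=1+\frac{\beta c(1)}{s\Phi'(s)}\cdot\frac{t-w(t)}{w'(t)} .
\]
As $t\downarrow0$ along the zeros of $\sin\log t$, the last fraction accumulates at both $1/3$ and $1$. By \eqref{eq:der}, $g_1'$ has no limit at $\hat x_{g_1}=\hat x_{g_\lambda}$. Thus $g_1\notin C^1([0,\hat x_{g_1}])$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

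One comparison with the running minimum yields the optimal control, the value function and the value of each reflection policy used by the algorithm. Once these values are known, convergence of the policy iteration is a statement about a monotone sequence of real numbers. Smoothness of the boundaries plays no role in either argument, and can be read off afterwards from the explicit update.

\end{document}
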